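# The Quantum Capacity of a Relay Link as a Limit of Classical Capacities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the transmission of classical messages over a relay channel with orthogonal receiver components, in which the link from the relay to the destination is quantum. A classical link affects the capacity of such a network only through its Shannon capacity. We ask which capacity of a quantum link plays this role. We construct a sequence of classical broadcast channels, with growing alphabets, along which the classical capacity of the relay channel converges to the *quantum* capacity of the link. The same sequence works for every finite-dimensional memoryless link, used without entanglement assistance or feedback. A two-parameter version recovers the link's entire Devetak–Shor region of simultaneously achievable bit and qubit rates. It follows that a link performs at least as well as a given noiseless pipe of bits and qubits, for every broadcast channel, if and only if it can simulate that pipe asymptotically.

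**Index Terms.** Quantum communication, relay channel, quantum capacity, network equivalence, quantum repeater.

## I. Introduction

Networks are usually designed in layers. Each noisy link is first turned into a reliable bit pipe, and the relaying strategy is then built on top of the pipes. For classical point-to-point links, this separation loses nothing [1]. In particular, if a relay reaches the destination through a link of its own, then the end-to-end capacity depends on that link only through its Shannon capacity. This justifies the primitive relay channel [2], where the link is simply a pipe. The modulo-sum channel of Aleksic et al. [3] is a well-known example whose capacity is achieved by compress-forward coding [4].

Savov et al. [5] and Ding et al. [6] studied relay channels with classical inputs and quantum outputs. Pereg [7] introduced the fully quantum model and derived partial decode-forward, measure-forward, and assist-forward bounds. Later work treats quantum messages [8], [9] and entanglement between the sender and the relay [10].

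A central class in [7] has orthogonal receiver components (ORC). Such a channel is the product of a broadcast channel $\mathcal M$ from the sender and a quantum link $\mathcal P$ from the relay. In the depolarizing example of [7], $\mathcal M$ is in effect the classical modulo-sum channel, so only the link is quantum. All three strategies in [7] use the link to carry bits, with or without entanglement assistance. Quantum repeating is discussed there as a separate matter, associated with quantum messages.

This suggests a question. *If the message and the broadcast channel are both classical, which capacity of the quantum link determines the capacity of the relay channel?*

We show that the answer can be the quantum capacity $Q(\mathcal P)$, to any desired accuracy. We give vector versions $\mathcal M_\kappa$ of the modulo-sum channel such that the relay capacity tends to $Q(\mathcal P)$ as $\kappa\to\infty$, for every finite-dimensional memoryless link without assistance or feedback. An asymptotically optimal relay turns its classical observation into a quantum state and protects it with a quantum error-correcting code. More generally, relay capacities with classical broadcast channels determine the link's whole trade-off between bits and qubits [11]. This lets us characterize the noiseless pipes that a given link can replace.

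The construction is modeled on the hidden matching problem [12], [13], which separates noiseless qubits from noiseless bits in one-way communication complexity. Those results already suggest a gap between a qubit pipe and a bit pipe. Our contribution is the exact limit for an arbitrary noisy link, which to our knowledge is new. The closest earlier connection between a classical guessing task and quantum capacity that we know of is in noisy-storage cryptography [14], [15]. There, the party using the noisy channel receives an unknown quantum state. Our relay knows its observation completely and may map it to any input state. Such knowledge can make a link of zero quantum capacity better than its bit pipe, as in Smolin's example in [11, Sec. 5].

Most of the work is therefore in the converse. We expand the decoder in a matrix-valued Fourier series, as in [16], and use its low-degree part to build a test on the link's output and a quantum reference system. This step is a quantitative form of the Haagerup–Pisier bounds for operator-valued chaos [17]. The test succeeds only with exponentially small probability, so a strong converse argument is needed. Exponential strong converses for the quantum capacity were recently proved by Cheng and Tomamichel [18] and by Beigi and Tomamichel [19]. We use the polynomial method of [19] and prove the version that we need.

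Section II presents the model, and Section III the coding definitions. Section IV states the results, Section V gives examples, and Section VI concludes. Appendix A collects the tools, and Appendices B–D contain the proofs.

## II. Definitions and Channel Model

### A. Notation

All Hilbert spaces are finite-dimensional, logarithms are to base two, and $h$ is the binary entropy function. We write $\|\cdot\|$ for the operator norm or the norm of a vector, and $\|\cdot\|_2$ for the Hilbert–Schmidt norm. The coherent information is $I(G\rangle B)=H(B)-H(GB)$. Binary strings are added modulo 2, and $\langle x,v\rangle$ is their inner product modulo 2.

### B. Channel Model

A relay channel with ORC is a memoryless channel of the form

$$\mathcal N_{AD\to B_1B_2E}=\mathcal M_{A\to B_1E}\otimes\mathcal P_{D\to B_2}.$$

Alice transmits $A$, the relay receives $E$ and transmits $D$, and Bob receives $B_1$ and $B_2$. We call $\mathcal P$ the *link* and denote its input and output dimensions by $d_D$ and $d_B$. The broadcast channel $\mathcal M$ is *classical* if it measures $A$ in a fixed basis and produces classical outputs.

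### C. Capacities of the Link

Let $\mathcal S(\mathcal P)$ be the set of pairs $(c,q)$ such that $\mathcal P$ can reliably carry $c$ bits and $q$ qubits per use at the same time. Devetak and Shor [11, Th. 1] showed that it is the closure of the set of pairs satisfying

$$0\le c\le \tfrac1n I(X;B_2^n),\qquad 0\le q\le\tfrac1n\max\{0,I(G\rangle B_2^nX)\}\tag{1}$$

for some $n$ and some ensemble $\{p_X(x),|\varphi_x\rangle_{GD^n}\}$ sent through $\mathcal P^{\otimes n}$. Their subspace transmission criterion implies that the error vanishes in diamond norm [20].

The region is compact and convex. It is closed under decreasing either coordinate, and under $(c,q)\mapsto(c+s,q-s)$ for $0\le s\le q$, since a qubit can carry a bit. Its endpoints on the axes are the classical capacity $C(\mathcal P)$ and the quantum capacity $Q(\mathcal P)$.

### D. A Family of Modulo-Sum Channels

Fix real numbers $c,q\ge0$ and an integer $\kappa\ge2$. Set

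$$L=\kappa^4,\quad k=\lfloor qL\rfloor,\quad \ell=\lfloor cL\rfloor,\quad r=2^{\kappa^3},\quad \Omega=\{0,1\}^k\times[1:r^2].$$

**Definition 1.** The classical broadcast channel $\mathcal M_\kappa^{c,q}$ has input $(x,w)\in\{0,1\}^k\times\{0,1\}^\ell$. With probability $1-1/L$, both outputs are an erasure symbol. Otherwise the time slot is *active*, and the channel draws, independently and uniformly,

- a pad $y\in\{0,1\}^\Omega$,
- a coloring $b\in[1:r]^\Omega$,
- one noise bit per color, $g\in\{0,1\}^r$.

The relay then receives $E=(w,y)$, and Bob receives $B_1=(b,z)$, where

$$z(v,a)=\langle x,v\rangle+y(v,a)+g(b(v,a)),\qquad (v,a)\in\Omega.\tag{2}$$

Since $y$ is uniform, $B_1$ is independent of Alice's input. As in [3] and [7, Example 2], the relay sees a corrupted version of Bob's noise. Here, the corruption is the same on all coordinates of a given color.

## III. Coding

**Definition 2.** A $(2^{nR},n)$ code consists of

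- an input state on $A^n$ for each message $m\in[1:2^{nR}]$,
- relay maps that produce $D_i$ and an updated quantum memory from $E_{i-1}$ and the current memory,
- a decoding measurement on $B_1^nB_2^n$.

There is no prior entanglement and no feedback. The capacity $C(\mathcal M,\mathcal P)$ is the supremum of the rates at which the average error probability can tend to zero.

**Definition 3.** In the *primitive* setting with a $(c,q)$-pipe, the relay applies an arbitrary instrument to $E^n$ and passes $\lfloor nc\rfloor$ bits and $\lfloor nq\rfloor$ qubits to Bob without noise. The corresponding capacity is denoted by $C_{\rm prim}(\mathcal M,c,q)$.

*Remark 1.* In [7, Def. 3], the relay's memory is no larger than its past observations. Our results hold with or without this restriction. The converse allows any memory. The direct part stores a bounded number of blocks, which fit after an initial idle period of negligible relative length.

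## IV. Main Results

### A. Capacity of the Modulo-Sum Family

Define

$$\Theta_{\mathcal P}(c,q)=\max\{c'+q':(c',q')\in\mathcal S(\mathcal P),\ c'\le c,\ q'\le q\}.\tag{3}$$

This function is nondecreasing and 1-Lipschitz in each argument.

**Theorem 1.** For every finite-dimensional link $\mathcal P$, there is a constant $\alpha$, depending only on $d_D$ and $d_B$, such that

$$\left|C(\mathcal M_\kappa^{c,q},\mathcal P)-\Theta_{\mathcal P}(c,q)\right|\le\alpha\,\frac{q+\log^2\kappa}{\kappa}$$

for all $c,q\ge0$ and all integers $\kappa\ge2$.

The direct part is proved in Appendix B, and the converse in Appendix C.

*Remark 2.* The strategy may be called *prepare-forward*. The relay encodes $y$ in the phases of a state on $k+2\kappa^3$ qubits, from which Bob recovers the $k$ bits of $x$. The part $w$ is decoded and forwarded as usual. Thus, bits are useful up to rate $c$ and qubits up to rate $q$, which explains (3).

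### B. The Quantum Capacity

Let $\mathcal M_\kappa=\mathcal M_\kappa^{0,\log\kappa}$. Since $\Theta_{\mathcal P}(0,q)=\min\{q,Q(\mathcal P)\}$, Theorem 1 gives the following.

**Corollary 2.** For every finite-dimensional link $\mathcal P$,

$$\lim_{\kappa\to\infty}C(\mathcal M_\kappa,\mathcal P)=Q(\mathcal P).$$

*Remark 3.* The limit is necessary. For a fixed classical $\mathcal M$, a wide enough bit pipe conveys all of $E$. It is then as good as any link, although its quantum capacity is zero. Hence no single classical $\mathcal M$ gives equality for all links, and $\alpha$ must depend on the dimensions.

*Remark 4.* None of the three bounds in [7] reaches this limit when $Q(\mathcal P)>0$. For $\mathcal M_\kappa$, each of $E$ and $B_1$ is separately independent of Alice's input, so partial decode-forward and assist-forward give no positive rate. Every measure-forward rate is a classical compress-forward rate for a noiseless classical link with $d_B$ symbols. By Corollary 2 applied to that link, these rates tend to zero.

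### C. Replacing a Pipe by a Link

**Theorem 3.** Let $\mathcal P$ be a finite-dimensional link, and let $c,q\ge0$. The following are equivalent:

1. $(c,q)\in\mathcal S(\mathcal P)$.
2. $C(\mathcal M,\mathcal P)\ge C_{\rm prim}(\mathcal M,c,q)$ for every broadcast channel $\mathcal M$.
3. The same inequality holds for every classical broadcast channel $\mathcal M$.

In particular, if $C(\mathcal M,\mathcal P)\ge C(\mathcal M,\mathcal P')$ for every classical $\mathcal M$, then $\mathcal S(\mathcal P')\subseteq\mathcal S(\mathcal P)$.

The proof is given in Appendix D.

## V. Examples

**Example 1 (Depolarizing link).** Let $\mathcal P(\rho)=(1-s)\rho+s\mathbb 1/2$, the link of [7, Example 2]. For $s\ge1/3$, we have $Q(\mathcal P)=0$ [21], so $C(\mathcal M_\kappa,\mathcal P)\to0$. Yet at $s=1/3$ the link still carries $1-h(1/6)\approx0.35$ bits per use.

**Example 2 (Equal capacities, different performance).** Let $\mathcal P$ consist of one noiseless bit and one noiseless qubit. Let $\mathcal P'$ consist of two qubit dephasing channels with phase-flip probability $p<1/2$, where $h(p)=1/2$. Both links have classical capacity 2, quantum capacity 1, and entanglement-assisted classical capacity 3.

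The trade-off curve of one dephasing channel is [11, App. B]

$$\big(1-h(u),\,h(u)-h(\zeta_u)\big),\qquad \zeta_u=\tfrac12+\tfrac12\sqrt{1-16p(1-p)u(1-u)},$$

for $0\le u\le1/2$. The maximum in $\Theta_{\mathcal P'}(1,1)$ is attained at $u=p$. Therefore,

$$C(\mathcal M_\kappa^{1,1},\mathcal P)\to2,\qquad C(\mathcal M_\kappa^{1,1},\mathcal P')\to2-2h(\zeta_p)\approx1.52.$$

Even these three capacities together do not determine the capacity of the relay channel.

**Example 3 (Superactivation in the limit).** Smith and Yard [22] found channels with $Q(\mathcal P_1)=Q(\mathcal P_2)=0$ and $Q(\mathcal P_1\otimes\mathcal P_2)>0.01$. Along $\mathcal M_\kappa$, the classical relay capacity tends to zero with any fixed number of copies of either link. With one copy of each, it eventually exceeds $0.01$.

## VI. Summary and Discussion

### A. Separation and Quantum Repeaters

A classical relay link is described by a single number. Theorem 3 shows that any description of a quantum link that determines its relay capacities must determine the whole region $\mathcal S(\mathcal P)$, even if the rest of the network is classical. For the family in Definition 1, separation into bit and qubit pipes is asymptotically optimal. Along $\mathcal M_\kappa$, a nonvanishing rate of classical communication requires a link that could also serve a one-way quantum repeater.

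### B. Limitations and Open Questions

Our broadcast channels are large: the pad has $2^{k+2\kappa^3}$ bits. We have not optimized the alphabets or the convergence rate.

Theorem 3 identifies the pipes that a link can replace. The reverse question is open. By Corollary 2, no bit pipe of fixed rate can replace a link with $Q(\mathcal P)>0$ for all classical broadcast channels. We do not know whether some bit pipe can always do so when $Q(\mathcal P)=0$.

## Appendix A: Information Theoretic Tools

### A. Simulating a Pipe

**Lemma 4.** If $(c,q)\in\mathcal S(\mathcal P)$, then $C(\mathcal M,\mathcal P)\ge C_{\rm prim}(\mathcal M,c,q)$ for every $\mathcal M$.

*Proof.* Fix $\eta>0$ and an integer $T$, and use $T$ blocks of length $\lceil(1+\eta)n\rceil$. One block of the link simulates $\lfloor nc\rfloor$ bits and $\lfloor nq\rfloor$ qubits, with diamond-norm error tending to zero as $n\to\infty$. In each block but the last, Alice sends a fresh message with a primitive code of length $n$. The relay sends the output of its instrument through the simulated pipe in the next block. The total error tends to zero, and the rate is multiplied by $(T-1)/(T(1+\eta))$ in the limit. Let $T\to\infty$ and $\eta\to0$. ∎

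### B. From Classical Functions to Quantum Tests

Let $y$ be a uniform binary string. For a set $S$ of coordinates, put $\chi_S(y)=(-1)^{\sum_{i\in S}y(i)}$. A matrix-valued function has the expansion $F=\sum_S\hat F(S)\chi_S$, where $\hat F(S)=\mathbb E[F\chi_S]$.

Let $N,j\ge1$ be integers and $t=Nj$. Suppose that the coordinates are partitioned into at most $N$ groups. Call a set *light* if it has at most $j$ elements in each group, and let

$$F^{\rm lo}=\sum_{S\text{ light}}\hat F(S)\chi_S.$$

Let $G$ be a system with an orthonormal basis indexed by the light sets.

**Lemma 5.** Suppose that $0\le F(y)\le\mathbb 1$ for all $y$. Define the Hermitian operator

$$W=4^{-t}\sum_{\substack{J\cap J'=\emptyset\\ J\cup J'\text{ light}}}|J\rangle\langle J'|_G\otimes\hat F(J\cup J').$$

Then $\|W\|\le1$ and $\mathrm{Tr}_GW^2\le\mathbb EF$. Furthermore, for every integer $p\ge1$ and every Hermiticity-preserving linear map $\Phi$ into $d\times d$ matrices,

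$$\mathbb E\|\Phi(F^{\rm lo}(y))\|\le d^{1/(2p)}(4ep)^t\,\|(\mathrm{id}_G\otimes\Phi)(W)\|.\tag{4}$$

*Proof.* We work in the space of functions of $y$, with orthonormal basis $|S\rangle=\chi_S$.

*Norm.* Multiplication by $F$ has norm at most 1, and its $(J,J')$ block is $\hat F(J\triangle J')$. Choose a uniformly random set $U$ of coordinates. Set all blocks to zero except those with $J\subseteq U$ and $J'\subseteq U^c$, and average over $U$. The resulting operator $Y$ has norm at most 1. Its blocks are $2^{-|J|-|J'|}\hat F(J\cup J')$ for disjoint $J,J'$, and zero otherwise.

Now split the rows of $4^tW$ according to the numbers $\pi_i$ of elements of $J$ in each group $i$. There are at most $(j+1)^N\le2^t$ parts. Each part is obtained from $Y$ by keeping those rows, keeping the columns $J'$ with at most $j-\pi_i$ elements in each group $i$, and multiplying column $J'$ by $2^{|J'|+\sum_i\pi_i}\le2^t$. Hence $\|4^tW\|\le4^t$.

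*Partial trace.* By Parseval's identity,

$$\mathrm{Tr}_GW^2=16^{-t}\sum_{S\text{ light}}2^{|S|}\hat F(S)^2\le\mathbb EF^2\le\mathbb EF.$$

*Inequality (4).* Let $\mathsf X$ be multiplication by the Hermitian function $\Phi(F^{\rm lo}(y))$. Define $a_J|U\rangle=|U\setminus J\rangle$ if $J\subseteq U$, and $a_J|U\rangle=0$ otherwise. Multiplication by $\chi_S$ equals $\sum a_J^\dagger a_{J'}$, summed over the ordered partitions $S=J\sqcup J'$. Indeed, only the term with $J'=S\cap U$ survives on $|U\rangle$, and it gives $|U\triangle S\rangle$. Thus, omitting identity factors,

$$\mathsf X=4^t\,\mathbf a^\dagger\,(\mathrm{id}_G\otimes\Phi)(W)\,\mathbf a,\qquad \mathbf a=\sum_{J\text{ light}}|J\rangle_G\otimes a_J.$$

Let $P$ project onto the span of the $|U\rangle$ with $|U|\le pt$. The operator $\mathbf a^\dagger\mathbf a$ is diagonal, and its entry at $U$ counts the light subsets of $U$. Therefore $\|\mathbf aP\|^2\le\sum_{i\le t}\binom{pt}{i}\le(ep)^t$, and

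$$\|P\mathsf XP\|\le(4ep)^t\|(\mathrm{id}_G\otimes\Phi)(W)\|.$$

Each application of $\mathsf X$ increases the size of a set by at most $t$. So $\mathsf X^p$ and $(P\mathsf XP)^p$ agree on the vectors $|\emptyset\rangle|i\rangle$, and

$$\mathbb E\,\mathrm{Tr}\,\Phi(F^{\rm lo}(y))^{2p}=\sum_{i=1}^d\big\|\mathsf X^p|\emptyset\rangle|i\rangle\big\|^2\le d\,\|P\mathsf XP\|^{2p}.$$

By Jensen's inequality, the left-hand side is at least $(\mathbb E\|\Phi(F^{\rm lo}(y))\|)^{2p}$. This proves (4). ∎

### C. From Quantum Tests to Coherent Information

We use the following approximation theorem [23], [24]. There is an absolute constant $a_0\ge1$ such that, for $2^{-n}\le\eta\le1/3$, some real multilinear polynomial of degree at most $a_0\sqrt{n\log(1/\eta)}$ is within $\eta$ of the AND function everywhere on $\{0,1\}^n$.

The idea of applying such a polynomial to the Stinespring projector is taken from [19]. From now on, we abbreviate $B=B_2^n$ and let $\Phi$ be the adjoint of $\mathcal P^{\otimes n}$.

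**Lemma 6.** Fix $\varepsilon>0$ such that $\theta=a_0\sqrt{2\varepsilon}\le1/2$, and put

$$\gamma=4\varepsilon+h(\theta)+2\theta\log(d_B^2d_D).$$

Suppose that for each large $n$ we are given $K\le2^{O(n)}$ Hermitian operators $W_w$ on $GB$ and a number $\lambda>0$, with

$$\|W_w\|\le1,\qquad\sum_w\mathrm{Tr}_GW_w^2\le\lambda\mathbb 1,\qquad\frac1K\sum_w\|(\mathrm{id}_G\otimes\Phi)(W_w)\|\ge2^{-\varepsilon n}.$$

Then there is an ensemble of pure states on $GD^n$ whose output satisfies

$$\begin{aligned}I(G\rangle BX)&\ge\log(1/\lambda)-n\gamma-o(n),\\ I(X;B)+I(G\rangle BX)&\ge\log(K/\lambda)-n\gamma-o(n).\end{aligned}\tag{5}$$

*Proof.* Let $V$ be a Stinespring isometry of $\mathcal P$ with environment dimension at most $d_Bd_D$, and let $E'$ be the environment of all $n$ uses. Write $\Pi_i$ for $VV^\dagger$ on the $i$th use, $\Pi=\prod_i\Pi_i$, and $\beta=2^{-\varepsilon n}$.

*The ensemble.* Let $\varphi_w$ be a unit eigenvector of $(\mathrm{id}_G\otimes\Phi)(W_w)$ for an eigenvalue of largest modulus, and let $\sigma_w=\pm1$ be the sign of that eigenvalue. Define

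$$|\Psi\rangle=K^{-1/2}\sum_w|w\rangle_X|w\rangle_{X'}V^{\otimes n}|\varphi_w\rangle,\qquad W=\sum_w\sigma_w|w\rangle\langle w|_X\otimes W_w,$$

and put $\phi=W\Psi$. Then $\|\phi\|\le1$ and $\langle\Psi|\phi\rangle\ge\beta$. Since $\Pi\Psi=\Psi$, we have $\|\Pi\phi\|\ge\beta$. The normalized projection has the form

$$|\omega\rangle=\frac{\Pi|\phi\rangle}{\|\Pi\phi\|}=\sum_w\sqrt{p_X(w)}\,|w\rangle_X|w\rangle_{X'}V^{\otimes n}|\varphi'_w\rangle,\qquad p_X(w)\le\frac1{K\beta^2}.$$

We take the ensemble $\{p_X(w),\varphi'_w\}$. It satisfies

$$H(X)\ge\log K-2\varepsilon n\tag{6}$$

and, since the state of $GBE'$ is pure for each $w$,

$$H(B)_\omega-H(X'E')_\omega=I(X;B)+I(G\rangle BX)-H(X).\tag{7}$$

*An operator bound for $\phi$.* Write $\Psi=(\mathbb 1\otimes Z)\Gamma$, where $\Gamma=\sum_i|i\rangle|i\rangle$ is a vector on $XGB$ and a copy $C$ of it, and $Z$ maps $C$ to $X'E'$. Then $\mathrm{Tr}\,ZZ^\dagger=1$. The vector $W\Gamma$ has $B$-marginal $\mathrm{Tr}_{XG}W^2\le\lambda\mathbb 1$. Its complementary marginal has the same nonzero eigenvalues, so it is also at most $\lambda\mathbb 1$. Conjugating by $Z$ gives

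$$\mathrm{Tr}_B|\phi\rangle\langle\phi|\le\lambda\,\mathbb 1_{XG}\otimes ZZ^\dagger.\tag{8}$$

*Approximating the projector.* Substitute the commuting projectors $\Pi_i$ into the AND polynomial with $\eta=\beta^2$. This gives an operator $\tilde\Pi$ with $\|\tilde\Pi-\Pi\|\le\beta^2$, which is a sum of terms acting on at most $\theta n$ uses each. Its expansion in tensor products of Weyl operators is therefore

$$\tilde\Pi=\sum_{u=1}^{N_0}s_u\,U_u\otimes U'_u,\qquad N_0\le2^{nh(\theta)}(d_B^2d_D)^{2\theta n},$$

with unitaries $U_u$ on $B$ and $U'_u$ on $E'$. By orthogonality, $\sum_u|s_u|^2\le\|\tilde\Pi\|^2\le4$. The Cauchy–Schwarz inequality gives

$$\tilde\Pi|\phi\rangle\langle\phi|\tilde\Pi\le4\sum_u(U_u\otimes U'_u)|\phi\rangle\langle\phi|(U_u\otimes U'_u)^\dagger.$$

For large $n$, we have $\|\tilde\Pi\phi\|\ge\beta-\beta^2\ge\beta/2$. Let $\xi$ be the normalization of $\tilde\Pi\phi$. Tracing out $B$ and using (8),

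$$\mathrm{Tr}_B|\xi\rangle\langle\xi|\le16N_0\lambda\beta^{-2}\;\mathbb 1_{XG}\otimes\tau_{X'E'}$$

for some state $\tau$. By purity and the operator monotonicity of the logarithm,

$$H(B)_\xi-H(X'E')_\xi=H(XG|X'E')_\xi\ge\log(1/\lambda)-n(\gamma-2\varepsilon)-4.$$

Finally, $\|\xi-\omega\|\le2\beta$, and the systems $B$ and $X'E'$ have dimension $2^{O(n)}$. By Fannes' inequality, the same bound holds for $\omega$ up to $o(1)$. Substitute it into (7). The first line of (5) follows from $H(X)\ge I(X;B)$, and the second from (6). ∎

## Appendix B: Proof of Theorem 1 (Direct Part)

We show that for $0\le c'\le c$ and $0\le q'\le q$,

$$C_{\rm prim}(\mathcal M_\kappa^{c,q},c',q')\ge c'+q'-\frac{q+3}{\kappa}.\tag{9}$$

The direct part then follows from Lemma 4, applied to a maximizer in (3).

### A. Code Construction

*1) Encoding.* Fix $0<\tau<q'/(q+2/\kappa)$, or $\tau=0$ if $q'=0$. Alice splits her message into two parts. She encodes one in the inputs $w$ of all $n$ slots, and the other in the inputs $x$ of the first $\lfloor\tau n\rfloor$ slots.

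*2) Relay encoding.* The relay decodes the first part and sends it through the bit pipe. For each active slot among the first $\lfloor\tau n\rfloor$, it sends the state

$$|\psi_y\rangle=|\Omega|^{-1/2}\sum_{v,a}(-1)^{y(v,a)}|v,a\rangle$$

on $k+2\kappa^3$ qubits. An error is declared if the qubit pipe overflows.

*3) Decoding.* Bob knows which slots are active. To each received state he applies the phases $(-1)^{z(v,a)}$. Let $n_{v,s}$ be the number of $a$ with $b(v,a)=s$. Controlled on $v$, he applies a unitary that takes the normalized indicator vector of each nonempty class $\{a:b(v,a)=s\}$ to $|s\rangle$. By (2), he now holds

$$(2^kr)^{-1/2}\sum_{v,s}\sqrt{n_{v,s}/r}\;(-1)^{\langle x,v\rangle+g(s)}|v,s\rangle.\tag{10}$$

He measures the first register in the Hadamard basis to estimate $x$, and decodes the second part of the message from these estimates.

### B. Error Analysis

If every $n_{v,s}$ were equal to $r$, the measurement would return $x$ with certainty. The overlap of (10) with that ideal state is the average of $\sqrt{n_{v,s}/r}$ over $(v,s)$. Each variable $n_{v,s}/r$ has mean 1 and variance at most $1/r$. Since $\sqrt u\ge(3u-u^2)/2$ for $u\ge0$, the expected overlap is at least $1-1/(2r)$. By Jensen's inequality, the estimate is correct with probability at least $1-1/r$.

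The expected number of qubits sent is at most $\tau n(q+2/\kappa)$, so the overflow probability tends to zero by the law of large numbers. Apart from overflow, the map from $x$ to Bob's estimate or erasure is a memoryless channel. By Fano's inequality, its capacity is at least

$$\frac{(1-1/r)k-1}{L}\ge q-\frac qr-\frac2L.$$

Taking the supremum over $\tau$, the second part achieves rate at least $q'-2/\kappa-q/r-2/L$. The first part passes through an erasure channel of capacity $\ell/L$ and then the bit pipe, so it achieves $\min\{c',\ell/L\}\ge c'-1/L$. Adding the two rates gives (9). ∎

## Appendix C: Proof of Theorem 1 (Converse Part)

Since $B_1^n$ is classical and independent of the message, the Holevo bound gives $C(\mathcal M_\kappa^{c,q},\mathcal P)\le\log d_B$. By enlarging $\alpha$, we may therefore assume that $\kappa$ exceeds a threshold depending only on $d_D$ and $d_B$.

Fix $c,q,\kappa$, and consider codes of rate $R>0$ with vanishing error probability. All $o(\cdot)$ terms refer to $n\to\infty$.

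### A. Reduction of the Code

The set of active slots is independent of the message. For large $n$, we can fix a realization of this set whose size $N$ satisfies $|N-n/L|\le n^{2/3}$ and whose conditional error probability is at most $1/4$. From now on, $x,w,y,b,g,z$ denote sequences over these $N$ slots.

The channel measures Alice's input, and the error is linear in the resulting distribution. We may thus assume that she uses deterministic codewords $(x_m,w_m)$. The relay's observations do not depend on its transmissions, so its strategy produces some state $\rho_{w,y}$ on $D^n$, which then passes through $\mathcal P^{\otimes n}$. Bob applies a measurement $\{\Delta_m(b,z)\}$ to $B$. Write (2) as $z=y+f(x,b,g)$, where $f$ acts slot by slot.

At least half of the messages are decoded correctly with probability at least $1/2$. Group these messages by $w_m$, and sort the groups into at most $nR+1$ dyadic size classes. From the class containing the most messages, we can keep $K$ groups of exactly $M$ messages each, with

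$$KM\ge\frac{2^{nR}}{4(nR+1)},\qquad K\le2^{\ell N},\qquad M\le2^{kN+1}.$$

The last bound holds because at most two such messages can share a codeword. Setting $c_n=\frac1n\log K$ and $q_n=\frac1n\log M$, we obtain

$$c_n\le c+o(1),\qquad q_n\le q+o(1),\qquad c_n+q_n\ge R-o(1).\tag{11}$$

For each retained value of $w$, define

$$T_w(y)=\mathbb E_{m,b,g}\,\Delta_m\big(b,\,y+f(x_m,b,g)\big),$$

where $m$ is uniform in the group of $w$. Then $0\le T_w(y)\le\mathbb 1$. The average success probability in that group is $\mathbb E_y\mathrm{Tr}[\rho_{w,y}\Phi(T_w(y))]$. Hence, with $w$ uniform over the retained values,

$$\mathbb E_{w,y}\|\Phi(T_w(y))\|\ge\tfrac12.\tag{12}$$

### B. Removing the High Degrees

The coordinates of $y$ form $N$ groups, one for each active slot. For a set $S$ of coordinates, let $S_i$ be its part in slot $i$. Put $j=2\kappa^2$, and call slot $i$ *heavy* for $S$ if $|S_i|>j$.

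Let $\hat\Delta_{m,b}(S)$ be the Fourier coefficients of $z\mapsto\Delta_m(b,z)$. Then

$$\hat T_w(S)=\mathbb E_{m,b}\Big[\hat\Delta_{m,b}(S)\;\mathbb E_g\,\chi_S(f(x_m,b,g))\Big].$$

The inner expectation is $\pm1$ if every color occurs an even number of times in every $S_i$, and zero otherwise. Let $\mu_u$ be the probability that every color occurs an even number of times among $u$ independent uniform colors. By the Cauchy–Schwarz inequality,

$$\|\hat T_w(S)\|_2^2\le\Big(\prod_i\mu_{|S_i|}\Big)\,\mathbb E_{m,b}\|\hat\Delta_{m,b}(S)\|_2^2.\tag{13}$$

We have $\mu_u=\mathbb E\sigma^u$, where $\sigma$ is the average of $r$ independent uniform signs. Since $|\sigma|\le1$ and $j$ is even, $\mu_u\le\mu_j$ for all $u\ge j$. A union bound over pairings, together with $j\le\sqrt r$, gives

$$\mu_j\le(j/r)^{j/2}\le r^{-j/4}=2^{-\kappa^5/2}.$$

Set $\nu=\lceil2(n\log d_B+4)/\kappa^5\rceil$. Let $T_w^{\rm hi}$ be the part of the Fourier series of $T_w$ on sets with at least $\nu$ heavy slots. By (13), Parseval's identity, and $\|\Delta_m(b,z)\|_2^2\le d_B^n$,

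$$\mathbb E_y\|T_w^{\rm hi}(y)\|_2^2\le2^{-\nu\kappa^5/2}d_B^n\le\tfrac1{16}.$$

The map $\Phi$ is unital and completely positive, so it does not increase the operator norm. Thus (12) implies

$$\mathbb E_{w,y}\big\|\Phi\big(T_w(y)-T_w^{\rm hi}(y)\big)\big\|\ge\tfrac14.\tag{14}$$

Let $P_i$ delete the Fourier terms for which slot $i$ is heavy. Sorting the terms by their set $\Lambda'$ of heavy slots gives

$$T_w-T_w^{\rm hi}=\sum_{|\Lambda'|<\nu}\ \prod_{i\in\Lambda'}(1-P_i)\prod_{i\notin\Lambda'}P_i\;T_w=\sum_{\substack{\Lambda\subseteq\Lambda'\\|\Lambda'|<\nu}}(-1)^{|\Lambda'\setminus\Lambda|}\prod_{i\notin\Lambda}P_i\;T_w.$$

The last sum has at most $3^N$ terms. By (14) and averaging, there are a set $\Lambda$ with $|\Lambda|<\nu$ and a value $y_\Lambda$, both independent of $w$, such that the functions $F_w=T_w(y_\Lambda,\cdot)$ of the remaining coordinates satisfy

$$\mathbb E_w\,\mathbb E\|\Phi(F_w^{\rm lo})\|\ge\tfrac14\,3^{-N}.\tag{15}$$

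We also have

$$\sum_w\mathbb EF_w\le\frac{2^{k\nu}}M\,\mathbb 1.\tag{16}$$

To see this, fix $b$ and $g$. Averaging over the remaining coordinates of $y$ makes $z$ uniform outside $\Lambda$, whatever the message. Inside $\Lambda$, it takes at most $2^{k|\Lambda|}$ values as $m$ varies. For each such value, the measurement operators of the corresponding messages sum to at most $\mathbb 1$. Each retained message has weight $1/M$ in the sum, and (16) follows.

### C. The Rate Bound

Apply Lemma 5 to each $F_w$, with $t=Nj$, $p=\kappa^2$, and $d=d_D^n$. By (15) and (16), the resulting Hermitian contractions $W_w$ satisfy

$$\sum_w\mathrm{Tr}_GW_w^2\le\frac{2^{k\nu}}M\mathbb 1,\qquad\mathbb E_w\|(\mathrm{id}_G\otimes\Phi)(W_w)\|\ge\tfrac14\,3^{-N}d_D^{-n/(2\kappa^2)}(4e\kappa^2)^{-t}.$$

Since $N/n\to\kappa^{-4}$ and $t/n\to2\kappa^{-2}$, the last expression is at least $2^{-\varepsilon n}$ for large $n$, where

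$$\varepsilon=\frac{8+\log d_D+4\log\kappa}{\kappa^2}.$$

For $\kappa$ above a threshold depending only on $d_D$, Lemma 6 applies with this $\varepsilon$ and $\lambda=2^{k\nu}/M$. Its parameters satisfy $\theta=O(\sqrt{\log\kappa}/\kappa)$ and $\gamma=O(\log^2\kappa/\kappa)$, with constants depending only on $d_D$ and $d_B$. Also, $k\nu/n\le2q\log(d_B)/\kappa+o(1)$. By (1) and (5), there is a pair $(a_1,a_2)\in\mathcal S(\mathcal P)$ with

$$a_2\ge q_n-\delta_n,\qquad a_1+a_2\ge c_n+q_n-\delta_n,\qquad\delta_n=\gamma+\frac{2q\log d_B}{\kappa}+o(1).$$

Put $q'=\min\{a_2,q_n\}$ and $c'=\min\{a_1+a_2-q',\,c_n\}$. By the closure properties in Section II-C, $(c',q')\in\mathcal S(\mathcal P)$. Whichever term attains the minimum in $c'$, we have $c'+q'\ge c_n+q_n-\delta_n$. Hence

$$\Theta_{\mathcal P}(c_n,q_n)\ge c_n+q_n-\delta_n.$$

Using (11) and the monotonicity and continuity of $\Theta_{\mathcal P}$, we let $n\to\infty$ and obtain

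$$R\le\Theta_{\mathcal P}(c,q)+\gamma+\frac{2q\log d_B}{\kappa}.$$

This completes the proof of Theorem 1. ∎

## Appendix D: Proof of Theorem 3

Lemma 4 shows that statement 1 implies statement 2, which includes statement 3. Suppose that statement 3 holds. Apply it to $\mathcal M_\kappa^{c,q}$, and use (9) with $(c',q')=(c,q)$. This gives

$$C(\mathcal M_\kappa^{c,q},\mathcal P)\ge c+q-\frac{q+3}{\kappa}.$$

Letting $\kappa\to\infty$, Theorem 1 yields $\Theta_{\mathcal P}(c,q)\ge c+q$. The maximizer in (3) must then be $(c,q)$, so $(c,q)\in\mathcal S(\mathcal P)$.

For the last assertion, let $(c,q)\in\mathcal S(\mathcal P')$. Statement 3 holds for $\mathcal P'$, and therefore for $\mathcal P$. Hence $(c,q)\in\mathcal S(\mathcal P)$. ∎
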